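# MonoCert: Optimal FDR Control of Memorization from One Training Run and Clean References

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator who filters a benchmark wants the remaining items to be unaffected by training exposure. Typically the evaluator has one released model, no access to its corpus, and some references known to be unseen. The existing false discovery rate (FDR) bound for this setting treats scores as an IID mixture with an irreducible, well-separated contaminated component. We show that a property of training can replace these conditions: exposure to an item does not lower that item's score. This holds for every exact loss minimizer, convex or not. Call an item memorized if retraining without it would lower its score by at least δ. We determine exactly the smallest FDR of memorized items that can be certified at each retention rate. Our procedure, MonoCert, approaches this frontier and controls FDR in finite samples without retraining. It tolerates references that are harder than the benchmark. It also allows the deletion of one training item to change every individual score, provided the score histograms move by at most β on average. We prove that the optimal price of this instability has order √β, and that the sample complexity with independent scores is Θ((αδ)⁻²) at level α. For objectives with a known smoothness bound, the same procedure controls the FDR of training membership itself.

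## 1 Introduction

Benchmarks for large language models (LLMs) circulate on the web and enter training corpora. A score on an exposed item may then measure recall instead of ability. One remedy is to filter the benchmark while bounding the expected share of contaminated items among those kept. FTD does so by calibrating on items assumed to be contaminated (Z. Zhang et al., 2026).

Such items are hard to verify. CleanRef-LFDR (Anonymous, 2026) therefore asks whether clean references are enough. It bounds FDR by the target plus a remainder with unknown constants. The analysis assumes IID scores given the trained model, matched references, smooth densities, and a quantitative form of irreducibility. Its authors leave weak exposure and shifted references open. In their Gaussian simulations with overlapping components, FDR reaches 0.44 at a target of 0.15.

Two obstacles stand in the way of a general answer. **The first is identification.** An exposure that leaves the model unchanged is invisible, so membership cannot be excluded without further information. Such an exposure is also harmless. We therefore count an item as a false discovery when its exposure raised its score by a specified amount. **The second is dependence.** This effect compares the released model with one that was never trained, and each item has a different such model. The unobserved scores can be strongly dependent, and their empirical distribution need not concentrate.

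We propose **MonoCert** to overcome both. If exposure only raises scores, then memorization must appear as a gap between benchmark and reference scores, under every increasing rescaling of the score. We prove that optimizing the rescaling extracts all the available information. To handle dependence, we choose the rescaling so that it would barely change if any one training item were deleted.

The contributions are the following.

- **An exact frontier.** We identify the least certifiable FDR at every retention rate. In the worst case, access to all model parameters does not improve it.
- **Finite-sample control from one run.** MonoCert has FDR at most α and approaches the frontier. It needs no contaminated references, clean proportion, irreducibility, densities, or stability of individual scores.
- **Matching lower bounds.** The sample complexity (αδ)⁻² and the instability cost √β cannot be improved in order.

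## 2 Related Work

**Contamination and memorization.** Liu et al. (2026) study error-controlled filtering for several models at once. Shihab et al. (2026) use clean and seen controls to bound the exposed fraction from below. One-run privacy audits also give lower bounds on leakage (Steinke et al., 2023), whereas retaining items requires an upper bound. Our target is a same-seed version of counterfactual memorization (Feldman, 2020; C. Zhang et al., 2023), which is usually estimated by training many models. Che et al. (2026) bound it under differential privacy, which we do not assume.

**Monotone treatment response.** Our monotonicity condition is that of Manski (1997). Kim (2014) and Côté & Wang (2026) give sharp bounds on the population share of large effects under it. With a constant tolerance and no selection, Theorem 1 is essentially Kim's bound. Ji et al. (2023) use transport dual variables as inferential certificates. B. Duan et al. (2024) control FDR when discovering positive effects in randomized experiments. We instead select units with small effects, with unobserved treatment and with interference through training.

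**Stability.** Leave-one-out theory commonly assumes that individual predictions are stable (Bousquet & Elisseeff, 2002). We assume this only of histograms, and stabilize the evaluator's procedure. The tools are borrowed: exponential weights (McSherry & Talwar, 2007), random thresholds (Impagliazzo et al., 2022), and the principle that stable choices generalize (Dwork et al., 2015).

## 3 Problem Formulation

The benchmark items $X_i$ and their unknown training weights $K_i\ge0$ form $n$ IID pairs. The weight may depend on the item. The references $X'_1,\dots,X'_m$ are IID and are not trained on. A seed $\omega$ contains the rest of the corpus and all training randomness. These three sources are independent. Write $N=\min(m,n)\ge2$.

A trainer maps $\omega$ and the pairs with $K_i>0$ to a model $\theta$. Let $\theta^{(i)}$ be its output, with the same seed, when item $i$ is deleted. Fix a score $S(\theta,x)$, with larger values indicating familiarity, and a tolerance function $T(\theta,x)\le S(\theta,x)$. The *default tolerance* is $T=S-\delta$. Define

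$$W_i=S(\theta,X_i),\quad T_i=T(\theta,X_i),\quad C_j=S(\theta,X'_j),\quad B_i=S(\theta^{(i)},X_i).$$

The first three are observed. The baseline $B_i$ is not. Item $i$ is *memorized* if $Z_i=\mathbf 1\{B_i\le T_i\}$ equals one. We seek a large set $R\subseteq\{1,\dots,n\}$ with

$$\mathrm{FDR}(R)=\mathbb E\left[\frac{\sum_{i\in R}Z_i}{\max(|R|,1)}\right]\le\alpha .$$

Let $H=(\widehat P,\widehat Q)$ consist of the empirical laws of the $C_j$ and of the pairs $(T_i,W_i)$. We call these the histograms. The distance between two such pairs of laws is

$$d\big((P,Q),(P',Q')\big)=\max\Big\{\sup_u|(P-P')(-\infty,u]|,\ \sup_{u,v}|(Q-Q')(T\le u,\,W>v)|\Big\}.$$

## 4 Method

MonoCert takes a level $\alpha$, a positive integer $M$, and a list $\mathcal K\subseteq\{1,\dots,n\}$ of $G$ acceptable sizes. Put $q_0=\min\mathcal K/n$ and $A=M/q_0$.

### 4.1 From Score Gaps to Memorization Risk

Let $\mathcal G_M$ be the set of nondecreasing functions $g:\mathbb R\to[0,M]$, and put $z_g(t,w)=\min\{1,g(w)-g(t)\}$. For $b\le w$, $t\le w$ and $a\in[0,1]$,

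$$a\,\mathbf 1\{b\le t\}\le g(w)-g(b)+\big(a-z_g(t,w)\big)_+ .\tag{1}$$

Indeed, the right side is nonnegative, and $b\le t$ implies $g(w)-g(b)\ge z_g(t,w)$.

For a law $P$ of baselines, a law $Q$ of $(T,W)$, and $q\in(0,1]$, define

$$\operatorname{gap}(g)=\mathbb E_Q\,g(W)-\mathbb E_P\,g(B),\qquad \operatorname{cover}(g)=\mathbb E_Q\,z_g,$$

$$\operatorname{cost}_q(g)=\operatorname{gap}(g)+\big(q-\operatorname{cover}(g)\big)_+,\qquad \alpha_M(q;P,Q)=\frac1q\inf_{g\in\mathcal G_M}\operatorname{cost}_q(g).$$

The estimated risk of retaining $k$ items is $\widehat r_k=\alpha_M(k/n;H)$. It is the value of a linear program in the values of $g$ at the observed points.

### 4.2 Choosing the Rescaling

For each $k\in\mathcal K$ we choose a rescaling $g_k$ from $H$, with $q=k/n$. There are two versions.

**Plain version.** Let $g_k$ solve the linear program. Set $\tau=0$ and

$$\varepsilon=2A\,(m^{-1/2}+n^{-1/2}).\tag{2}$$

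**Stabilized version.** Suppose $S$ and $T$ take values in a fixed set $\mathcal W$ of $L\ge2$ numbers. Only $\log L$ enters the margin. Given a stability bound $\beta\in(0,1]$, set $\nu=M\log(L+1)$ and

$$\mu=2M\sqrt{\beta/\nu},\qquad \tau=2A\sqrt{G\beta},\qquad \varepsilon=A\Big(\frac2{\sqrt m}+6\sqrt{\nu\beta}+5\sqrt{G\beta}\Big).\tag{3}$$

Let $\mathcal S$ be the set of staircases $g(w)=\sum_{l=1}^M\mathbf 1\{w>u_l\}$ with $u_1\le\dots\le u_M$ in $\mathcal W\cup\{-\infty\}$. Thus $\log|\mathcal S|\le\nu$. Over distributions $p$ on $\mathcal S$, solve $\min_p\max_{\lambda\in[0,1]}\Psi(p,\lambda)$, where

$$\Psi(p,\lambda)=\sum_g p(g)\Big\{\operatorname{gap}(g)+\lambda\big(q-\operatorname{cover}(g)\big)+\mu\log p(g)\Big\}-\frac{\mu\lambda^2}{2}.\tag{4}$$

With $p_k$ the minimizer, take $g_k=\sum_g p_k(g)\,g$.

### 4.3 Risk-Constrained Sample Selection

Draw $\xi$ uniformly from $[0,\tau]$ and let

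$$\widehat k=\max\{k\in\mathcal K:\ \widehat r_k\le\alpha-\varepsilon-\xi\}.\tag{5}$$

Return $R=\varnothing$ if no size qualifies or if $\varepsilon>\alpha$.

Otherwise put $z_i=z_{g_{\widehat k}}(T_i,W_i)$. Choose $a_i\in[0,1]$ summing to $\widehat k$, with either $a_i\le z_i$ for all $i$ or $a_i\ge z_i$ for all $i$. Draw a set $R$ of size $\widehat k$ with inclusion probabilities $a_i$. For example, place intervals of lengths $a_i$ end to end and keep those hit by a uniformly shifted integer lattice.

## 5 Theoretical Guarantees

We first state the conditions on training and references. We then identify the frontier, show that MonoCert approaches it, and give lower bounds. Appendix A contains the proofs.

**Assumption 1 (Monotone exposure).** *Almost surely, $B_i\le W_i$ for every $i$.*

**Proposition 1 (Loss minimizers).** *Suppose the trainer returns a global minimizer of $\Omega(\theta;\omega)+\sum_jK_j\ell(\theta,X_j)$, and $S=-\ell$. Then Assumption 1 holds. If also $\theta$ ranges over a Euclidean space, $\ell$ is differentiable, and the objective without item $i$ has a $\Lambda$-Lipschitz gradient, then*

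$$W_i-B_i\ge K_i\|\nabla\ell(\theta,X_i)\|^2/(2\Lambda).$$

The first claim is folklore. It also covers Gibbs sampling over a finite parameter set, which is minimization with Gumbel noise added to $\Omega$. Monotonicity survives any item-wise nondecreasing transformation of the score, including rounding and calibration by a fixed public model.

**Assumption 2 (One-sided references).** *For every $i$, given $\theta^{(i)}$, the score $S(\theta^{(i)},X'_1)$ is stochastically no larger than $S(\theta^{(i)},X_i)$.*

Matched references satisfy this with equality. References that are harder for the model are allowed too.

**Assumption 3 (Histogram stability).** *Let $H^{(i)}$ be the histograms computed under $\theta^{(i)}$ from the references and the other $n-1$ benchmark items. Then $\mathbb E\,d(H,H^{(i)})\le\beta$ for every $i$.*

If a deletion leaves the other scores unchanged, $\beta=1/n$ suffices. If every retraining redraws them independently from fixed laws, one can still take $\beta=O(N^{-1/2})$.

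The plain version replaces Assumptions 2 and 3 by the following condition.

**Assumption 4 (Independent baselines).** *Possibly after conditioning on the seed, the $B_i$ are IID, the $C_j$ are IID, and $C_1$ is stochastically no larger than $B_1$.*

Let $\Gamma(P,Q)$ be the set of laws of $(B,T,W)$ with $B\sim P$, $(T,W)\sim Q$ and $B\le W$. Call $(P,Q)$ *compatible* if this set is nonempty. The *frontier* is

$$\alpha^*(q)=\frac1q\ \inf_{0\le a\le1,\ \mathbb E_Qa=q}\ \ \sup_{\gamma\in\Gamma(P,Q)}\mathbb E_\gamma\big[a(T,W)\,\mathbf 1\{B\le T\}\big].$$

**Theorem 1 (Rescalings attain the frontier).** *For compatible $(P,Q)$,*

$$\alpha^*(q)=\inf_M\alpha_M(q;P,Q).$$

*If $W\in[0,1]$ and $T\le W-\delta$, the infimum is attained at $M=2\lceil1/\delta\rceil+1$.*

**Theorem 2 (Finite-sample FDR control from one run).** *Use the stabilized version under Assumptions 1–3, or the plain version under Assumptions 1 and 4. Then*

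$$\mathrm{FDR}(R)\le\alpha .$$

*For every compatible $(P,Q)$ and $k\in\mathcal K$, the procedure retains at least $k$ items whenever*

$$\alpha\ge\alpha_M(k/n;P,Q)+4A\,d\big(H,(P,Q)\big)+2\varepsilon.\tag{6}$$

*If Eq. (5) and the empty return are skipped, and a fixed $k\in\mathcal K$ is always used, then*

$$\mathrm{FDR}(R)\le\alpha_M(k/n;P,Q)+4A\,\mathbb E\,d\big(H,(P,Q)\big)+\varepsilon.\tag{7}$$

For IID samples from $(P,Q)$, the expected distance is $O(N^{-1/2})$, because quadrants form a VC class. For bounded scores and the default tolerance, the plain version therefore comes within $O_P(1/(\delta q_0\sqrt N))$ of the frontier. The stabilized version pays a further term of order $\sqrt\beta$.

Violations of the assumptions have a bounded effect. If Assumption 1 fails for each item with probability at most $\eta_1$, and the CDF inequality in Assumption 2 fails by at most $\eta_2$, the stabilized version has FDR at most $\alpha+A(\eta_1+\eta_2)$.

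**Corollary 1 (Membership FDR).** *In the smooth case of Proposition 1, suppose $K_i\in\{0\}\cup[1,\infty)$, and take $T=S-\|\nabla\ell\|^2/(2\Lambda)$. Under the conditions of Theorem 2, the expected share of training members in $R$ is at most $\alpha$.*

This follows because every member has $Z_i=1$. That remains true after $S$ and $T$ are rounded by a common nondecreasing map.

For the lower bounds, an *IID instance* has $(B_i,T_i,W_i)$ IID from some $\gamma\in\Gamma(P,Q)$, and independent IID references from $P$. A *rule* is any randomized function of the observed scores and tolerances.

**Theorem 3 (Optimality).**

**(a) Frontier.** *If a rule has FDR at most $\alpha$ on all IID instances with marginals $(P,Q)$, then on these instances, for every $1\le k\le n$,*

$$\alpha\ge\alpha^*(k/n)-\Pr(|R|<k).$$

*With the default tolerance and a finite item space $\mathcal X$, the same bound holds up to $n^2/|\mathcal X|$ on a family of exact loss minimizers, even if the rule sees the items and the whole model.*

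**(b) Sample size.** *Use the default tolerance with $\delta\le1/2$, and let $\alpha\le1/12$. Suppose a rule has FDR at most $\alpha$ on all IID instances with scores in $[0,1]$. There is an instance with $B=W$ on which it can retain $3n/4$ items with probability $3/4$ only if $N\ge c/(\alpha\delta)^2$. Conversely, if $N\ge C/(\alpha\delta)^2$, MonoCert retains all items with probability at least $3/4$ on every such instance with $B=W$. Here $c,C>0$ are numerical constants.*

**(c) Instability.** *Let $0<\beta\le1/64$, $N\ge100/\beta^2$ and $k\le n/2$, and use the default tolerance with $\delta=1/3$. For every rule that always retains $k$ items, there are an exact loss minimizer with four score values satisfying Assumptions 1–3, and a compatible $(P,Q)$ with $\mathbb E\,d(H,(P,Q))\le\beta$, such that*

$$\mathrm{FDR}(R)\ge\alpha^*(k/n)+\sqrt\beta/24 .$$

In the setting of (c) with $k=\lfloor n/2\rfloor$, Eq. (7) gives an excess of $O(\sqrt\beta)$. The optimal excess is thus $\Theta(\sqrt\beta)$, although the histograms are accurate to within $\beta$. When $\beta=10/\sqrt N$, the optimal rate is $N^{-1/4}$.

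Neither monotonicity nor stability can simply be dropped. If $B$ is uniform on $[0,1]$ and $W=(B+\delta)\bmod1$, the two score laws agree while a share $1-\delta$ of the items is memorized. For stability, take two models with constant scores $1$ and $0$ and penalties $n-1/2$ and $0$, and let all $K_i=1$. The first model is released, but any deletion switches to the second. Every item is memorized, yet the observations match those of a trainer that ignores the benchmark.

## 6 Examples and Application

### 6.1 Overlapping Location Families

Both simulation designs of Anonymous (2026) shift the clean score by a constant. In this case the frontier coincides with that of an oracle.

**Corollary 2 (Oracle performance).** *Let $B$ have a log-concave density, let $Z$ be an independent Bernoulli exposure, and let $W=B+\delta Z$ and $T=W-\delta$. For $q\in(0,1)$, let $t$ be the $q$-quantile of $W$. Then*

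$$\alpha^*(q)=\Pr(Z=1\mid W\le t),\qquad \alpha_M(q)\le\alpha^*(q)+\Pr(W\le t-M\delta)/q .$$

*The first quantity is the least membership risk at retention $q$ for an oracle that knows both densities and the clean proportion.*

The plain version thus comes within $O_P(N^{-1/2})$ of the oracle for compactly supported scores. For Gaussian scores with any fixed overlap, taking $M$ of order $\sqrt{\log N}$ gives $O_P(\sqrt{\log N/N})$. Matching the oracle uses knowledge of the shift. Membership FDR control needs only a lower bound on it.

### 6.2 Bounding Accuracy Inflation

Filtering changes the question set, which can itself alter a ranking. Eq. (1) also bounds inflation on the full benchmark, without answers for the references. Let $Y_i,Y_i^0\in\{0,1\}$ record correctness on item $i$ under $\theta$ and $\theta^{(i)}$.

**Corollary 3.** *Suppose Assumptions 1 and 4 hold, and $Y_i\le Y_i^0$ whenever $Z_i=0$. With probability at least $1-\eta$, for all $M$ and $g\in\mathcal G_M$,*

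$$\frac1n\sum_i(Y_i-Y_i^0)\le\operatorname{gap}_H(g)+\frac1n\sum_iY_i\big(1-z_g(T_i,W_i)\big)+M\sqrt{\frac{2\log(4/\eta)}N}.$$

## 7 Conclusion and Limitations

When exposure is monotone and histograms are stable, one model and clean references suffice to control the FDR of memorized items. We have determined the best certifiable level, the sample complexity, and the cost of instability.

Our assumptions are not implied by those of CleanRef-LFDR, and our default target is memorization, not membership. Monotonicity is proved for exact minimizers and Gibbs samplers, and is an assumption for stochastic gradient training. The bounds $\beta$ and, in Corollary 1, $\Lambda$ must be supplied. The frontier can be high when contamination is heavy and $\delta$ is small relative to the spread of scores. We report no experiments, and our margins are too conservative for samples of a few hundred items. The dependence of Eq. (3) on $M$, $L$ and $G$ is not claimed to be optimal.

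## A Proofs of the Theoretical Guarantees

We use Pinsker's inequality and the following facts.

- An empirical CDF from $k$ IID draws satisfies $\Pr(\|\widehat F-F\|_\infty>x)\le2e^{-2kx^2}$ (Massart, 1990). Hence $\mathbb E\|\widehat F-F\|_\infty\le2/\sqrt k$.
- If $h$ is nondecreasing with values in $[0,A]$, its means under two laws differ by at most $A$ times the sup-distance of their CDFs. This follows by integrating over level sets.
- If a function on a product of two convex sets is affine and continuous in each variable, and one set is compact, then supremum and infimum can be exchanged (Sion, 1958).

### A.1 Proof of Proposition 1

If $K_i=0$, then $\theta=\theta^{(i)}$. Otherwise let $J$ be the objective without item $i$. Optimality of $\theta$ and of $\theta^{(i)}$ gives

$$K_i(W_i-B_i)\ge J(\theta)-J(\theta^{(i)})=J(\theta)-\min J\ge0.$$

In the smooth case, $\nabla J(\theta)=-K_i\nabla\ell(\theta,X_i)$. A gradient step of size $1/\Lambda$ shows that $J(\theta)-\min J\ge\|\nabla J(\theta)\|^2/(2\Lambda)$. Divide by $K_i$. ∎

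### A.2 Proof of Theorem 1

**Upper bound.** Given $g$, choose $a$ with mean $q$ and either $a\le z_g$ or $a\ge z_g$. Then $\mathbb E(a-z_g)_+=(q-\operatorname{cover}(g))_+$. Integrating Eq. (1) under any $\gamma$ gives $q\alpha^*(q)\le\operatorname{cost}_q(g)$.

**Lower bound.** Fix $a$ with mean $q$. Put $\Phi(u)=P(B\le u)-Q(W\le u)$, which is nonnegative by compatibility. Call a function $r(T,W)\in[0,1]$ feasible if

$$\mathbb E_Q\big[r\,\mathbf 1\{T\le u<W\}\big]\le\Phi(u)\quad\text{for all }u.$$

Given a feasible $r$, let $V=T$ with conditional probability $r$, and $V=W$ otherwise. Then $\Pr(V\le u)\le P(B\le u)$ for all $u$. The quantile coupling therefore supplies $B\sim P$ with $B\le V$. This defines $\gamma\in\Gamma(P,Q)$ with $\Pr(B\le T\mid T,W)\ge r$.

Let $y$ range over finitely supported nonnegative weights on $\mathbb R$, and put $g_y(w)=\sum_uy_u\mathbf 1\{w>u\}$. Then $\sum_uy_u\Phi(u)=\operatorname{gap}(g_y)$, and

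$$\begin{aligned}\sup_{r\text{ feasible}}\mathbb E[ar]&=\sup_{0\le r\le1}\inf_y\Big\{\operatorname{gap}(g_y)+\mathbb E\big[r\,(a-g_y(W)+g_y(T))\big]\Big\}\\&=\inf_y\Big\{\operatorname{gap}(g_y)+\mathbb E(a-z_{g_y})_+\Big\}\ \ge\ \inf_y\operatorname{cost}_q(g_y).\end{aligned}$$

The exchange is valid because $\{0\le r\le1\}$ is weakly compact in $L^2(Q)$. The second line also uses $a\le1$ and Jensen's inequality. Together with the upper bound, this gives $q\alpha^*(q)=\inf_y\operatorname{cost}_q(g_y)$.

**Bounded range.** Suppose $W\in[0,1]$ and $T\le W-\delta$. Note that $z_{g_y}$ is the $y$-mass of $[T,W)$, capped at one. Delete all mass on $[1,\infty)$. Split $[0,1)$ into $\lceil1/\delta\rceil$ intervals of length at most $\delta$. In each one with mass above two, keep only the leftmost unit and the rightmost unit. On $(-\infty,0)$, keep at most the rightmost unit.

The interval $[T,W)$ meets each bounded piece in an initial or final segment, and meets $(-\infty,0)$ in a final segment. So if it loses any mass, it still contains a full unit, and $z_{g_y}$ is unchanged. The gap does not increase, since $\Phi\ge0$. The remaining mass is at most $2\lceil1/\delta\rceil+1$. ∎

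### A.3 Staircase Decomposition

**Lemma 1.** *Each $g\in\mathcal G_M$ is the mean of a random integer-valued $\widetilde g\in\mathcal G_M$ with $\mathbb E z_{\widetilde g}=z_g$. For two pairs of laws at distance $d$, the gaps of $g$ differ by at most $2Md$, and so do the covers. Consequently the values of $\alpha_M(q;\cdot)$ differ by at most $4Md/q$.*

*Proof.* Take $\widetilde g=\lfloor g+\zeta\rfloor$ with $\zeta$ uniform on $[0,1)$. Its mean is $g$, and $\Pr(\widetilde g(w)>\widetilde g(t))=z_g(t,w)$.

Write $\widetilde g=\sum_l\mathbf 1_{U_l}$ for upper half-lines $U_1\supseteq\dots\supseteq U_M$, possibly empty or all of $\mathbb R$. The indices $l$ with $t\notin U_l$ and $w\in U_l$ are consecutive, so

$$z_{\widetilde g}(t,w)=\sum_{l\le M}\mathbf 1\{t\notin U_l,\,w\in U_l\}-\sum_{l<M}\mathbf 1\{t\notin U_l,\,w\in U_{l+1}\}.\tag{8}$$

Each of these $2M-1$ sets is a quadrant in the definition of $d$, or a limit of such quadrants. This bounds the change in cover. The gap is a difference of two means of $g$, each of which changes by at most $Md$. ∎

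By Eq. (8), for fixed $\lambda$ the minimizer of Eq. (4) is a Markov chain in $(u_1,\dots,u_M)$. Thus $g_k$ can be computed by dynamic programming and a one-dimensional search over $\lambda$.

### A.4 Accuracy and Stability of the Rescaling

**Lemma 2.** *In the stabilized version, with $q=k/n$,*

$$\operatorname{cost}_q(g_k)/q\le\widehat r_k+3A\sqrt{\nu\beta}.$$

*If $g'_k$ is computed from histograms $H'$ at distance $d$ from $H$, then $\|g_k-g'_k\|_\infty\le3M^2d/\mu$.*

*Proof.* Let $\operatorname{gap}(p)$ and $\operatorname{cover}(p)$ denote averages under $p$, and put $f(p)=\operatorname{gap}(p)+(q-\operatorname{cover}(p))_+$. Then

$$f(p)-\mu(\nu+\tfrac12)\le\max_\lambda\Psi(p,\lambda)\le f(p).$$

Every integer-valued member of $\mathcal G_M$ agrees on $\mathcal W$ with a staircase. Lemma 1 therefore gives $\min f\le q\widehat r_k$. Since cover is concave in $g$ and $\nu\ge1$,

$$\operatorname{cost}_q(g_k)\le f(p_k)\le q\widehat r_k+\tfrac32\mu\nu=q\widehat r_k+3M\sqrt{\nu\beta}.$$

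This proves the first claim.

The function $\Psi$ is strictly convex in $p$ and strictly concave in $\lambda$. It has a unique saddle point $x=(p,\lambda)$, and $p$ has full support. Let $x'=(p',\lambda')$ be the saddle point for $H'$. Write $\mathcal F=(\nabla_p\Psi,-\partial_\lambda\Psi)$, and let $\mathcal F'$ be its counterpart for $H'$. Adding the first-order conditions gives $\langle\mathcal F(x)-\mathcal F'(x'),x-x'\rangle\le0$.

Put $s=\|p-p'\|_1$ and $t=|\lambda-\lambda'|$. Then

$$\mu(s^2+t^2)\le\langle\mathcal F(x)-\mathcal F(x'),x-x'\rangle\le\langle\mathcal F'(x')-\mathcal F(x'),x-x'\rangle\le4Md\,s+2Md\,t.$$

In the first inequality the bilinear terms cancel, and Pinsker's inequality gives $\langle\log p-\log p',p-p'\rangle\ge s^2$. The last inequality uses Lemma 1. By Cauchy–Schwarz, $s\le\sqrt{20}\,Md/\mu$. Finally, $\|g_k-g'_k\|_\infty\le Ms/2$. ∎

### A.5 Transfer from References to Unobserved Baselines

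Define $h_H=(n/\widehat k)\,g_{\widehat k}$, with $h_H=0$ when $R=\varnothing$. This function is nondecreasing, takes values in $[0,A]$, and depends only on $H$ and $\xi$. Put

$$\Delta=\frac1m\sum_jh_H(C_j)-\frac1n\sum_ih_H(B_i).$$

**Lemma 3.** *Under Assumptions 2 and 3, the stabilized version satisfies*

$$\mathbb E\Delta\le A\big(2/\sqrt m+3\sqrt{\nu\beta}+5\sqrt{G\beta}\big).$$

*Proof.* Fix $i$. Let $h^{(i)}=h_{H^{(i)}}$, computed with the same parameters and the same $\xi$. Write $d_i=d(H,H^{(i)})$.

The two selected sizes can differ only if $\alpha-\varepsilon-\xi$ falls between the two values of some $\widehat r_k$. By Lemma 1, this has conditional probability at most $4GAd_i/\tau$. If the sizes agree, Lemma 2 applies. Hence

$$\mathbb E\|h_H-h^{(i)}\|_\infty\le\Big(\frac{3AM}\mu+\frac{4GA^2}\tau\Big)\beta=\tfrac32A\sqrt{\nu\beta}+2A\sqrt{G\beta}=:\rho.$$

Let $P_i$ and $P'_i$ be the score laws of a fresh benchmark item and a fresh reference under $\theta^{(i)}$. Let $\widehat P^{(i)}$ be the reference histogram in $H^{(i)}$. Then

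$$\begin{aligned}\mathbb E\,h_H(B_i)+\rho&\ge\mathbb E\,h^{(i)}(B_i)=\mathbb E\!\int h^{(i)}\,dP_i\\&\ge\mathbb E\!\int h^{(i)}\,dP'_i\\&\ge\mathbb E\!\int h^{(i)}\,d\widehat P^{(i)}-\frac{2A}{\sqrt m}\\&\ge\mathbb E\!\int h_H\,d\widehat P-\frac{2A}{\sqrt m}-A\beta-\rho.\end{aligned}$$

The equality holds because $X_i$ is independent of $(\theta^{(i)},H^{(i)},\xi)$. The second line is Assumption 2. The third applies Massart's bound given $\theta^{(i)}$. That bound is uniform over monotone functions, so $h^{(i)}$ may depend on the references. The fourth line uses Assumption 3 and the definition of $\rho$.

Average over $i$ and use $\beta\le\sqrt{G\beta}$. ∎

### A.6 Proof of Theorem 2

Suppose $R\ne\varnothing$, and condition on everything except the final sampling step. The expected false discovery proportion is $\sum_ia_iZ_i/\widehat k$. Our choice of $a_i$ gives $\sum_i(a_i-z_i)_+=(\widehat k-\sum_iz_i)_+$. Summing Eq. (1) therefore yields

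$$\frac1{\widehat k}\sum_ia_iZ_i\le\frac n{\widehat k}\operatorname{cost}_{\widehat k/n}(g_{\widehat k})+\Delta,$$

where the cost is computed from $H$. When $R=\varnothing$, both the false discovery proportion and $\Delta$ are zero.

In the plain version, the first term equals $\widehat r_{\widehat k}$. Assumption 4 and Massart's bound for the two samples give $\mathbb E\Delta\le\varepsilon$. In the stabilized version, the errors in Lemmas 2 and 3 sum to $\varepsilon$. In both cases,

$$\mathrm{FDR}(R)\le\mathbb E\big[\widehat r_{\widehat k}\,\mathbf 1\{R\ne\varnothing\}\big]+\varepsilon.\tag{9}$$

If $\varepsilon>\alpha$, the FDR is zero. Otherwise Eq. (5) bounds the first term by $\alpha-\varepsilon$, which proves FDR control.

Lemma 1 gives $\widehat r_k\le\alpha_M(k/n;P,Q)+4A\,d(H,(P,Q))$. Compatibility gives $\alpha_M\ge0$, and we have $\xi\le\tau\le\varepsilon$. So Eq. (6) implies that $\varepsilon\le\alpha$ and that $k$ qualifies in Eq. (5).

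For a fixed size, the proof of Eq. (9) applies with no disagreement of sizes. This gives Eq. (7). ∎

For the robustness statement, Eq. (1) holds for $b>w$ once $M$ is added to its right side. This costs at most $A\eta_1$. The second line of the chain in Lemma 3 loses at most $A\eta_2$.

### A.7 Proof of Theorem 3

**(a) Frontier.** Let $R'$ be a uniform $k$-subset of $R$ if $|R|\ge k$, and of all items otherwise. Then $\mathrm{FDR}(R')\le\alpha+\Pr(|R|<k)$. Define

$$a(t,w)=\frac1n\sum_i\Pr(i\in R'\mid T_i=t,\,W_i=w).$$

It has mean $q=k/n$. The law of the observations does not depend on $\gamma$, so neither does $a$. Given $(T_i,W_i)$, the variable $Z_i$ is independent of $R'$. Hence $\mathrm{FDR}(R')=\mathbb E_\gamma[a\,\mathbf 1\{B\le T\}]/q$. The supremum of this over $\gamma$ is at least $\alpha^*(q)$.

For the second claim, draw items and references uniformly from $\mathcal X$, with all $K_i=1$. The seed gives each $x\in\mathcal X$ an independent pair $(b_x,w_x)$ from $\gamma$. A model is a table of scores, and $\ell=-S$. The penalty is a sum over $x$: it charges $0$ for the entry $b_x$, $(w_x-b_x)/2$ for the entry $w_x$, and $\infty$ otherwise.

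The unique minimizer has entry $w_x$ at benchmark items and $b_x$ elsewhere. The joint law of the table and the items thus depends only on $(P,Q)$. Given them, the event $b_{X_i}\le T_i$ has probability $\Pr_\gamma(B\le T\mid W=W_i)$. Its indicator equals $Z_i$ for all $i$ unless two benchmark items coincide, which has probability at most $n^2/|\mathcal X|$. The preceding argument now applies with this additive error. These instances satisfy Assumptions 1–3 with $\beta=1/n+1/|\mathcal X|$.

**(b) Sample size.** Put $J=\lfloor1/\delta\rfloor\ge2$. Let $P_0$ have mass $1/32$ at each of $0$ and $J\delta$, and mass $v=15/(16(J-1))$ at each interior multiple of $\delta$. The base instance has $B=W\sim P_0$.

Set $e=12\alpha v\le v$. Since $J-1\ge1/(3\delta)$, we have $e\le36\alpha\delta$. If $e>1/32$, the claim is trivial with $c=1152^{-2}$. Assume $e\le1/32$.

Consider a coupling that moves mass $e$ from $j\delta$ to $(j+1)\delta$ for each $0\le j<J$ and leaves the rest fixed. Its marginals differ only by a transfer of mass $e$ between the two endpoints. Either marginal can be chosen to be $P_0$. Choose so that only the smaller sample changes its law relative to the base instance. The chi-square divergence per changed observation is $64e^2$, so the total Kullback–Leibler divergence is at most $64Ne^2$. Under this alternative, an item with an interior score is memorized with conditional probability $e/v=12\alpha$.

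Let $E$ be the event that $|R|\ge3n/4$ and at most $n/2$ benchmark scores are endpoints. By Markov's inequality, $E$ has probability at least $3/4-1/8=5/8$ in the base instance. On $E$, at least a third of $R$ is interior. Under the alternative, $\mathrm{FDR}\ge4\alpha\Pr(E)$, so $\Pr(E)\le1/4$. Pinsker's inequality gives $64Ne^2\ge2(3/8)^2$, and hence $N\ge c/(\alpha\delta)^2$.

Conversely, if $B=W$, every monotone coupling of the two marginals is diagonal, so $\alpha^*(1)=0$. Run the plain version with $\mathcal K=\{n\}$ and the $M$ of Theorem 1. For large enough $C$, Eq. (6) holds with probability at least $3/4$.

**(c) Instability.** An item is a triple $(s,\chi,U)$ with independent coordinates. The block $s$ and the bit $\chi$ are uniform signs, and $U$ is uniform on $[0,1]$. References have the same law, and all $K_i=1$. A model gives each item a low or a high score. These are $0$ and $1/3$ in block $+1$, and $2/3$ and $1$ in block $-1$.

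Fix $|t|\le1/4$ and a sign $\sigma$. On a training set $D$ whose bits have product $\Pi_D$, the trainer gives high scores to all of $D$. It therefore minimizes the training loss with $\Omega=0$. It gives any other item the low score exactly when

$$U\le\begin{cases}\tfrac12+s\,(t+\beta\Pi_D),&|D|=n,\\[2pt]\tfrac12+s\,(t+\sigma\Pi_D\chi/4),&|D|<n.\end{cases}$$

Assumptions 1 and 2 hold. Let $P_y$ be the score law with low probability $1/2+sy$ in block $s$. Let $Q$ be the law of $(T_1,W_1)$, and let $\Pi$ be the product of all $n$ benchmark bits.

Reference scores have law $P_{t+\beta\Pi}$ under $\theta$. Under $\theta^{(i)}$ they have law $P_t$, because their own bits are uniform. These two laws have CDF distance $\beta/2$. Hence

$$\mathbb E\,d(H,H^{(i)})\le\beta/2+4/\sqrt m+1/n\le\beta.$$

Likewise, $\mathbb E\,d(H,(P_t,Q))\le\beta/2+2/\sqrt m+2/\sqrt n\le\beta$.

A monotone coupling of $(P_t,Q)$ must preserve blocks. So $\alpha^*(q)=1/2-|t|$ for $q\le1/2$.

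The leave-one-out scores, however, all depend on $\Pi$:

$$Z_i=\mathbf 1\{U_i\le\tfrac12+s_i(t+\sigma\Pi/4)\}.$$

The $U_i$ are independent of $\Pi$ and of the observed scores. Let $f(y)\in[-1,1]$ be the expectation of $k^{-1}\sum_{i\in R}s_i$ when the reference scores have law $P_y$. This function depends only on the rule. Put $\bar f(t)=\{f(t+\beta)+f(t-\beta)\}/2$. Averaging over $\Pi$ and taking the worse sign $\sigma$ gives

$$\mathrm{FDR}(R)-\alpha^*(k/n)=\big(|t|+t\bar f(t)\big)+\tfrac18\,|f(t+\beta)-f(t-\beta)|.$$

Both terms are nonnegative.

Let $J=\lfloor\beta^{-1/2}\rfloor$ and $t_j=2\beta j$ for $|j|\le J$. Then $\sqrt\beta\le t_J\le1/4$. If $\bar f(t_J)\ge-1/2$ or $\bar f(-t_J)\le1/2$, the first term is at least $\sqrt\beta/2$ at that point.

Otherwise $f$ varies by more than one over the points $t_j\pm\beta$. These points are joined by $2J+1$ consecutive steps, so some $j$ satisfies

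$$|f(t_j+\beta)-f(t_j-\beta)|\ge\frac1{2J+1}\ge\frac{\sqrt\beta}3 .$$

At $t=t_j$, the second term is at least $\sqrt\beta/24$. ∎

### A.8 Proofs of Corollaries 2 and 3

For Corollary 2, take $g(w)=\max\{0,\,M+\min(0,\lceil(w-t)/\delta\rceil)\}$. Then $z_g=\mathbf 1\{t-M\delta<W\le t\}$ and $g(W)-g(B)=Zz_g$. Therefore

$$\operatorname{cost}_q(g)\le\Pr(Z=1,\,W\le t)+\Pr(W\le t-M\delta).$$

Letting $M\to\infty$ gives $\alpha^*(q)\le\Pr(Z=1\mid W\le t)$.

Log-concavity makes $\Pr(Z=1\mid W=w)$ nondecreasing in $w$. So $\mathbf 1\{W\le t\}$ minimizes $\mathbb E[aZ]$ among retention functions of mean $q$. Since the true coupling belongs to $\Gamma(P,Q)$, the reverse inequality follows. ∎

For Corollary 3, note that $Y_i-Y_i^0\le Y_iZ_i$, and sum Eq. (1) with $a=Y_i$. By Massart's bound and Assumption 4, with probability at least $1-\eta$ the empirical CDF of the $B_i$ exceeds that of the $C_j$ by at most $\sqrt{2\log(4/\eta)/N}$ everywhere. On this event, replacing the mean of $g(B_i)$ by the mean of $g(C_j)$ costs at most $M$ times that amount. ∎
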